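\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[body={15.5cm,21cm}, top=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Optimal Consumption with Local Substitution -- the Case of Non-Exponential Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study optimal consumption under certainty, with a finite horizon and a constant interest rate, when satisfaction is generated by a continuous memory kernel that decreases to zero. For a class of recursive preferences containing those of Epstein-Zin type, we prove that the optimal plan is always one uninterrupted spell if and only if the kernel is log-convex. For these preferences and smooth log-convex kernels, the plan is either a single gulp or the unique solution of a forward-backward system. In the Epstein-Zin case with a mixture of $n$ exponentials, the system reduces to $n+2$ scalar equations.
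\end{abstract}

\section{Introduction}

A meal, a holiday or a durable good keeps giving satisfaction after it has been paid for. How fast this satisfaction fades should matter for the timing of consumption. In particular, it should help to decide whether an agent consumes steadily or in bouts separated by abstinence.

Hindy, Huang and Kreps \cite{HHK} let utility depend on a weighted sum of past consumption, the level of satisfaction, so that consumption at nearby dates becomes substitutable. Bank and Riedel \cite{BR00} solved the resulting finite horizon problem for time-additive utility. Li, Riedel and Yang \cite{LRY} extended the analysis to recursive utility in the sense of Epstein \cite{E87} and Duffie and Epstein \cite{DE}. Under a condition on the aggregator, the optimal plan has three phases. The agent first takes a gulp or waits, then consumes at a rate, and finally stops for good before the horizon.

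Existence and the Kuhn-Tucker conditions are proved in \cite{BR00,LRY} for general weights. The three phases and the explicit solutions are obtained only for exponential weights, for which satisfaction solves a scalar differential equation. The constructions under risk in Bank and Riedel \cite{BR01} and Li and Riedel \cite{LR} use the same property. For a general kernel the whole history is the state, and it is not clear whether the three phases are a feature of local substitution or only of exponential memory.

We answer this question for all continuous kernels that decrease to zero. Theorem \ref{main} shows that the three phases survive if and only if the kernel is log-convex, which means that older consumption never fades at a higher rate than more recent consumption. Sufficiency is proved for concave aggregators $g(y)+\varphi(t,u)$, where $g$ has nonincreasing absolute and nondecreasing relative risk aversion and the rate of time preference does not fall with age. Up to an ordinal transformation, this includes every Epstein-Zin agent. The kernel need not be differentiable. Conversely, for every kernel that is not log-convex and every positive interest rate, some Epstein-Zin agent consumes, stops, and starts again.

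Three further results describe the solution. For smooth log-convex kernels and the same preferences, the Kuhn-Tucker inequalities follow from the Euler equation, and the counterpart of the forward-backward system of \cite{LRY} has exactly one solution unless a single gulp is optimal (Theorem \ref{system}). For smooth, non-exponential, completely monotone kernels, a second order condition excludes pauses for general aggregators (Theorem \ref{general}). For Epstein-Zin preferences and finite mixtures of exponentials, we give the plan in closed form up to finitely many constants (Theorem \ref{explicit}).

The closest results for general kernels that we know concern quadratic problems. Gatheral, Schied and Slynko \cite{GSS} show that minimizers of an energy with a convex nonincreasing kernel are nonnegative measures. Alfonsi and Schied \cite{AS} and Schied and Strehle \cite{SS} describe these minimizers for completely monotone kernels. In potential theory, gaps in the support are excluded because the potential is convex on them; see Saff and Totik \cite{ST}. Our proof of Theorem \ref{general} is a logarithmic version of that idea. Theorem \ref{main} needs a different argument, since the curvature of marginal utility during a pause depends nonlinearly on all later consumption. We control this dependence by the Euler equation at the later dates, together with an integral inequality that passes from satisfaction to a concave function of it (Lemma \ref{transfer}). We also use the renewal density of the kernel, as Arrow \cite{A64} did in capital theory, its monotonicity, which goes back to Kaluza \cite{K} and Brown \cite{B}, and Ibragimov's unimodality argument \cite{I}.

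Section 2 sets up the model and states the main theorem. Section 3 collects the first order conditions. Section 4 contains the proofs and the construction of the optimal plan. Two technical lemmas are deferred to the Appendix.

\section{Problem formulation and main result}

Fix a horizon $T>0$, an interest rate $r\geq0$ and a wealth $w>0$. A plan is a nonnegative, nondecreasing, right-continuous function $C$ on $[0,T]$. We identify it with the measure $dC$, which has an atom of size $C_0$ at zero. The budget set is
\[
\mathcal A(w)=\Big\{C:\int_{[0,T]}e^{-rt}dC_t\leq w\Big\}.
\]
A \emph{memory kernel} is a continuous nonincreasing function $\theta$ on $[0,\infty)$ with $\theta(0)=1$ and $\lim_{t\to\infty}\theta(t)=0$. The value of $\theta(0)$ only fixes the unit of the good. The level of satisfaction is
\begin{equation}\label{Y}
Y_t=\eta_t+\int_{[0,t]}\theta(t-s)dC_s,\qquad \eta_t=\int_{[0,\infty)}\theta(t+s)\nu(ds).
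\end{equation}
The finite measure $\nu$ records past consumption by age, and we always assume $\eta_T>0$. For $C\in\mathcal A(w)$, the function $Y$ takes values in the compact interval $I=[\eta_T,\eta_0+e^{rT}w]$. The agent maximizes $U_0$ over $\mathcal A(w)$, where
\begin{equation}\label{U}
U_t=\int_t^Tf(s,Y_s,U_s)ds.
\end{equation}
The following assumption is in force throughout.

\begin{assumption}\label{a1}
On $[0,T]\times(0,\infty)\times\mathbb R$, the functions $f$ and $\partial_uf$ are continuous, $\partial_yf$ is continuously differentiable, and $\partial_yf>0>\partial_y^2f$. Moreover, $f$ is Lipschitz in $u$, uniformly for $(t,y)$ in compact sets.
\end{assumption}

The main theorem concerns the following aggregators.

\begin{assumption}\label{a2}
We have $f(t,y,u)=g(y)+\varphi(t,u)$, where
\begin{description}
\item[(i)] $A(y):=-g''(y)/g'(y)$ is nonincreasing and $yA(y)$ is nondecreasing;
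\item[(ii)] $\varphi$ is concave in $u$, and for every $C\in\mathcal A(w)$ the rate of time preference $\rho_t:=-\partial_u\varphi(t,U_t)$ is nondecreasing in $t$.
\end{description}
\end{assumption}

\begin{remark}\label{examples}
Condition (i) consists of Arrow's two hypotheses on risk aversion \cite{A71}. It holds for power, logarithmic and exponential $g$. Condition (ii) holds for $\varphi=-\delta(t)u$ with $\delta$ continuous and nondecreasing, as under a rising mortality rate. It also holds if $g\leq0$ and $\varphi=\varphi(u)\leq0$ is concave, because $U$ is then nondecreasing. A nonlinear example is $f=-1/y-\log(1+e^u)$.

Under certainty, Epstein-Zin utility with elasticity $0<\alpha\neq1$ and discount rate $\delta>0$ is an increasing transformation of the utility given by
\begin{equation}\label{EZ}
g(y)=\frac{y^{1-1/\alpha}}{1-1/\alpha},\qquad\varphi(t,u)=-\delta u;
\end{equation}
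see Section 4.2 of \cite{LRY}. We therefore call \eqref{EZ} the Epstein-Zin case.
\end{remark}

A \emph{pause} of a plan is a nonempty open interval $(a,b)$ that carries no consumption and whose endpoints both belong to $\supp dC$.

\begin{theorem}\label{main}
Let $\theta$ be a memory kernel.
\begin{description}
\item[(1)] Suppose that $\theta$ is log-convex and Assumption \ref{a2} holds. Then the optimal plan is unique and has the form
\begin{equation}\label{spell}
C_t=C_0+\int_0^tc_s\mathbf 1_{[t_0,t_1]}(s)ds,\qquad 0\leq t_0\leq t_1<T,
\end{equation}
where $c$ is bounded away from zero, and $C_0=0$ if $t_0>0$.
\item[(2)] Suppose that $\theta$ is not log-convex. Then for every $r>0$ there are $T,w,\delta>0$, $\alpha\in(0,1)$ and a history $\nu$ consisting of one gulp such that the unique optimal plan in the Epstein-Zin case has a pause.
\end{description}
\end{theorem}

\begin{remark}
Part (1) covers mixtures of exponentials, the power laws $(1+t)^{-q}$ with $q>0$, the kernels $\exp(-t^q)$ with $0<q\leq1$, and piecewise exponential kernels with falling positive decay rates. Part (2) covers $e^{-t^2}$ and straight-line depreciation $(1-t)^+$. The last example shows that convexity is not enough.
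\end{remark}

\section{First order conditions for optimality}

In this section only the restrictions of $\theta$ and $\eta$ to $[0,T]$ matter, and $\eta$ may be any positive, continuous, nonincreasing function. For a plan $C$, set
\[
k(t)=e^{-rt}\theta(t),\qquad D_t=\exp\Big(\int_0^t\partial_uf(s,Y_s,U_s)ds\Big),
\]
\[
P_t=e^{rt}D_t\,\partial_yf(t,Y_t,U_t),\qquad \Phi_t=\int_t^Tk(s-t)P_sds.
\]
Thus $\Phi_t$ is the marginal utility of initial wealth spent at time $t$. The next result is essentially Theorems 2.3 and 3.2 of \cite{LRY}. We include the short proof because our hypotheses differ slightly.

\begin{proposition}\label{KT}
An optimal plan exists, and every optimal plan satisfies
\begin{equation}\label{foc}
\int_{[0,T]}e^{-rt}dC_t=w,\qquad \supp dC\subset\arg\max\Phi\subset[0,T).
\end{equation}
Under Assumption \ref{a2}, condition \eqref{foc} is also sufficient and the optimal plan is unique.
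\end{proposition}

\begin{proof}
The set $\mathcal A(w)$ is weakly compact. Weak convergence of plans gives bounded convergence of $Y$ outside a countable set, and hence convergence of $U$ by Gronwall's inequality. So a maximizer exists.

Let $C,\widetilde C\in\mathcal A(w)$. Differentiating \eqref{U} with respect to a parameter shows that the derivative of $U_0$ at $C$ in the direction $\widetilde C-C$ is
\begin{equation}\label{gradient}
\int_0^Te^{-rt}P_t(\widetilde Y_t-Y_t)dt=\int_{[0,T]}\Phi_te^{-rt}(d\widetilde C_t-dC_t).
\end{equation}
The function $\Phi$ is continuous, positive on $[0,T)$ and zero at $T$. Hence \eqref{gradient} is nonpositive for all $\widetilde C$ exactly when \eqref{foc} holds.

Under Assumption \ref{a2}, write
\[
f(t,\widetilde Y,\widetilde U)-f(t,Y,U)=\partial_yf\cdot(\widetilde Y-Y)+\partial_uf\cdot(\widetilde U-U)-E,
\]
with derivatives taken at $(t,Y,U)$. By concavity $E\geq0$, and $E>0$ where $\widetilde Y\neq Y$. Solving the linear equation for $\widetilde U-U$ shows that $\widetilde U_0-U_0$ equals \eqref{gradient} minus $\int_0^TD_tE_tdt$. This proves sufficiency. It also shows that two optimal plans have the same $Y$ almost everywhere, so that $\int_0^t\theta(t-s)(\widetilde C_s-C_s)ds=0$ on $[0,T]$. Since $\theta$ is positive near zero, Titchmarsh's convolution theorem gives $\widetilde C=C$ on $[0,T)$. Neither plan has an atom at $T$.
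\end{proof}

When $\theta\in C^2[0,T]$, we put $m=-k'$. The renewal density $R\in C^1[0,T]$ is the solution of
\begin{equation}\label{R}
R(t)=m(t)+\int_0^tm(t-s)R(s)ds.
\end{equation}

\begin{lemma}\label{regular}
Let $\theta\in C^2[0,T]$ and $\eta\in C^1[0,T]$.
\begin{description}
\item[(i)] An optimal plan has no atom in $(0,T]$.
\item[(ii)] For any plan with no atom in $(0,T]$, we have $\Phi\in C^1[0,T]$ and
\begin{align}
\Phi'_t&=-P_t+\int_t^Tm(s-t)P_sds,\label{dPhi}\\
P_t&=-\Phi'_t-\int_t^TR(s-t)\Phi'_sds.\label{inverse}
\end{align}
If $\Phi'=0$ on a nondegenerate closed interval, then $P$, $Y$ and $C$ are $C^1$ on that interval.
\end{description}
\end{lemma}

\begin{proof}
For every plan, \eqref{dPhi} holds for one-sided derivatives, with one-sided limits of $P$. At an atom in $(0,T)$, $Y$ jumps up, so $P$ jumps down and $\Phi'$ jumps up. This cannot happen at a maximum of $\Phi$, and \eqref{foc} gives (i).

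In (ii), $P$ is continuous, and \eqref{inverse} is the solution of the Volterra equation \eqref{dPhi}. Where $\Phi'=0$, equation \eqref{dPhi} shows that $P$ is $C^1$. Since $D$ and $U$ are $C^1$, so is $Y$, by the implicit function theorem. The same follows for $C$ from
\begin{equation}\label{YC}
Y_t=\eta_t+C_t+\int_0^t\theta'(t-s)C_sds.
\end{equation}
\end{proof}

\section{Structure and construction of optimal consumption plans}

\subsection{Smooth log-convex kernels}\label{smooth}

In this subsection Assumption \ref{a2} holds, and the data satisfy the following conditions. No relation between $\eta$ and $\theta$ is required.

\begin{assumption}\label{a3}
The functions $\theta\in C^2[0,T]$ and $\eta\in C^1[0,T]$ are positive and log-convex, with $\theta(0)=1$, $\theta'<0$ and $\eta'\leq0$.
\end{assumption}

Let $L=-\log g'$, so that $L'=A>0$ and
\[
\log P_s=rs-\int_0^s\rho_vdv-L(Y_s).
\]
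By Assumption \ref{a2} (i), $L$ is concave and $x\mapsto L(e^x)$ is convex.

Consider $C\in\mathcal A(w)$ with no atom in $(0,T]$. If the agent stopped consuming at time $t$, her satisfaction would be
\begin{equation}\label{Ybar}
\bar Y_s=\eta_s+\int_{[0,t]}\theta(s-v)dC_v,\qquad s\in[t,T].
\end{equation}
This function is nonincreasing. It is log-convex, because sums and integrals of log-convex functions are log-convex. Hence $L(\bar Y)$ is convex. Since $\rho$ is nondecreasing, we obtain
\begin{equation}\label{slope}
r-\rho_s-\frac{d}{ds}L(\bar Y_s)\leq\kappa_t,\qquad s\in[t,T],
\end{equation}
where
\[
\kappa_t:=r-\rho_t-A(Y_t)\Big(\eta'_t+\int_{[0,t]}\theta'(t-v)dC_v\Big).
\]
For the same reason, $P$ is log-concave on every interval without consumption. We also note that
\begin{equation}\label{kappa}
\Phi'_t=0\quad\Longrightarrow\quad\kappa_t>0.
\end{equation}
Indeed, if $\kappa_t\leq0$, then \eqref{slope} and $Y\geq\bar Y$ give $P_s\leq P_t$ for $s\geq t$. Equation \eqref{dPhi} then gives $\Phi'_t\leq-k(T-t)P_t<0$.

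Define
\[
Q_t:=-(\kappa_t+m(0))P_t+\int_t^Tk''(s-t)P_sds.
\]
Both $\kappa$ and $Q$ are continuous on $[0,T]$. On any interval where $C$ has a continuous rate $c$, possibly zero, differentiation gives
\begin{equation}\label{second}
P'=(\kappa-A(Y)c)P,\qquad \Phi''=Q+A(Y)Pc.
\end{equation}
The next lemma is the central step. It does not assume that the plan is optimal.

\begin{lemma}\label{key}
Let $C\in\mathcal A(w)$ have no atom in $(0,T]$, and let $0\leq a\leq b\leq t_1<T$. Suppose that there is no consumption in $(a,b)\cup(t_1,T]$ and that $\Phi'=0$ on $[b,t_1]$. Then
\begin{description}
\item[(i)] $\Phi'<0$ on $(t_1,T]$, and $P$ is nondecreasing on $[a,t_1]$;
\item[(ii)] $Q_t\leq-m(T-t)P_T<0$ for every $t\in[a,t_1]$ with $\Phi'_t=0$.
\end{description}
\end{lemma}

\begin{proof}
(i) We have $m>0$, and $P$ is log-concave on $[t_1,T]$. Therefore
\begin{equation}\label{ratio}
\frac{\Phi'_t}{P_t}=-1+\int_0^{T-t}m(v)\frac{P_{t+v}}{P_t}dv
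\end{equation}
is strictly decreasing on $[t_1,T]$. It vanishes at $t_1$, so $\Phi'<0$ afterwards. By \eqref{inverse},
\begin{equation}\label{Pspell}
P_t=\int_{t_1}^TR(s-t)(-\Phi'_s)ds,\qquad t\in[b,t_1].
\end{equation}
As $R$ is nonincreasing by Lemma \ref{kaluza}, $P$ is nondecreasing on $[b,t_1]$. If $a<b$, then $\log P$ is concave on $[a,b]$, and its slope at $b$ is $\kappa_b>0$ by \eqref{kappa}. So $P$ is increasing there.

(ii) Fix such a $t$. On $[t,T]$ the functions $P$, $Y$ and $C$ are continuous and piecewise $C^1$, by Lemma \ref{regular}. We integrate by parts in $Q_t$ and use $P_t=\int_t^Tm(s-t)P_sds$. This gives
\begin{equation}\label{Qparts}
Q_t=-m(T-t)P_T-\int_t^Tm(s-t)(\kappa_tP_s-P'_s)ds.
\end{equation}
Put
\[
p_s=e^{-rs}P_s,\qquad \mu(v)=e^{rv}m(v)=r\theta(v)-\theta'(v),\qquad J_s=\int_t^se^{-rv}(\kappa_tP_v-P'_v)dv.
\]
The function $\mu$ is positive and nonincreasing. The integral in \eqref{Qparts} equals
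\[
e^{rt}\int_t^T\mu(s-t)dJ_s=e^{rt}\Big(\mu(T-t)J_T-\int_t^T\mu'(s-t)J_sds\Big).
\]
It therefore suffices to prove that $J\geq0$ on $[t,T]$.

Let $\bar Y$ be as in \eqref{Ybar}, and let $X_s=Y_s-\bar Y_s=\int_t^s\theta(s-v)c_vdv$. Then
\[
X'_s-rX_s=c_s-\int_t^s\mu(s-v)c_vdv.
\]
All consumption after $t$ occurs in $[b,t_1]$, where $\Phi'_v=0$. This equation can be written as $p_v=\int_v^T\mu(u-v)p_udu$. By Fubini's theorem, for every $s\in[t,T]$,
\begin{equation}\label{N}
\begin{split}
\int_t^sp_v(X'_v-rX_v)dv&=\int_t^sc_v\Big(p_v-\int_v^s\mu(u-v)p_udu\Big)dv\\
&=\int_t^sc_v\int_s^T\mu(u-v)p_u\,du\,dv\geq0.
\end{split}
\end{equation}

Let $\sigma$ maximize $P$ over $[t_1,T]$. By (i) and log-concavity, $P$ is nondecreasing on $[t,\sigma]$ and nonincreasing on $[\sigma,T]$. For $s\leq\sigma$ we have
\[
J_s\geq\int_t^sp_v\,\frac{d}{dv}\big(L(Y_v)-L(\bar Y_v)\big)dv\geq0.
\]
The first inequality is \eqref{slope}. The second follows from \eqref{N} and Lemma \ref{transfer}. On $[\sigma,T]$ the function $J$ is nondecreasing, because $\kappa_t>0$ and $P'\leq0$. Hence $J\geq0$.
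\end{proof}

We can now construct the optimal plan. Equation \eqref{euler} below couples the forward equation \eqref{Y} with the backward equation \eqref{U}. It corresponds to the system (4.1)--(4.4) of \cite{LRY}, with wealth prescribed in place of the multiplier and with the inequalities omitted.

\begin{theorem}\label{system}
Under Assumptions \ref{a2} and \ref{a3}, exactly one of the following holds.
\begin{description}
\item[(A)] The plan that spends all wealth at time $0$ satisfies $\Phi'_0\leq0$.
\item[(B)] There are $t_0<t_1$ in $[0,T]$ and a plan $C$, carried by $[t_0,t_1]$ and with no atom in $(0,T]$, such that $\int_{[0,T]}e^{-rt}dC_t=w$ and
\begin{equation}\label{euler}
P_t=\int_t^Tm(s-t)P_sds,\qquad t\in[t_0,t_1].
\end{equation}
\end{description}
In either case the plan named is optimal. In case (B), the triple $(t_0,t_1,C)$ is unique, $t_1<T$, $P$ is nondecreasing on $[0,t_1]$, and $C$ has the continuous rate
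\begin{equation}\label{rate}
c_t=\frac{-Q_t}{A(Y_t)P_t}\geq\frac{m(T-t)P_T}{A(Y_t)P_t}>0,\qquad t\in[t_0,t_1].
\end{equation}
\end{theorem}

\begin{proof}
\textbf{Step 1.} Take a triple as in (B). Equation \eqref{euler} says that $\Phi'=0$ on $[t_0,t_1]$. Since $\Phi'_T=-P_T<0$, we have $t_1<T$. Apply Lemma \ref{key} with $a=0$ and $b=t_0$. It gives the monotonicity of $P$, the inequality $\Phi'<0$ on $(t_1,T]$ and, with \eqref{second}, formula \eqref{rate}.

If $t_0>0$, then $\Phi''=Q$ on $[0,t_0]$, and this is negative at every zero of $\Phi'$. So $t_0$ is the only zero of $\Phi'$ in $[0,t_0]$, and $\Phi'>0$ on $[0,t_0)$. In all cases $\arg\max\Phi=[t_0,t_1]$. By Proposition \ref{KT}, $C$ is the optimal plan, and the triple is unique.

\textbf{Step 2.} For the single gulp at time $0$, the ratio \eqref{ratio} is strictly decreasing on $[0,T]$. Hence $0\in\arg\max\Phi$ if and only if $\Phi'_0\leq0$. So this plan is optimal exactly in case (A). By \eqref{rate} and uniqueness, (A) and (B) exclude each other.

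\textbf{Step 3.} Suppose that (A) fails. Let $C$ be optimal, and put $S=\supp dC$, $t_0=\min S$ and $t_1=\max S$. By Step 2, \eqref{foc} and Lemma \ref{regular} (i), we have $t_0<t_1<T$. If $S=[t_0,t_1]$, then $\Phi$ is constant on this interval and (B) holds. Assume instead that
\[
b:=\min\{t\leq t_1:[t,t_1]\subset S\}>t_0.
\]
By \eqref{foc}, $\Phi'=0$ on $[b,t_1]$.

At both ends of any pause, $\Phi$ takes its maximal value. Its minimum over the pause is therefore attained at an interior point. By \eqref{second},
\begin{equation}\label{pausepoint}
\text{every pause contains a point $t$ with $\Phi'_t=0$ and $Q_t\geq0$.}
\end{equation}
Lemma \ref{key} with $a=b$ gives $Q_b<0$. By continuity and \eqref{pausepoint}, some neighborhood of $b$ contains no pause. By the definition of $b$, points outside $S$ accumulate at $b$ from the left. If points of $S$ did so too, this neighborhood would contain a pause. Hence there is a pause $(a,b)$ ending at $b$. For this pause, Lemma \ref{key} (ii) contradicts \eqref{pausepoint}.
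\end{proof}

\subsection{Proof of the main theorem}

The lower bound in \eqref{rate} involves no second derivative of the kernel. This allows us to remove the smoothness assumption.

\medskip
\begin{proof}[Proof of Theorem \ref{main} (1)]
Let $C$ be the unique optimal plan, and let $\rho$ be its rate of time preference. The aggregator $g(y)-\rho_tu$ gives $C$ the same function $\Phi$. By Proposition \ref{KT}, $C$ is also its unique optimal plan. We work with this aggregator from now on. It satisfies Assumption \ref{a2} for every kernel, and its utility is $\int_0^TD_tg(Y_t)dt$ with $D$ fixed.

The functions $\theta$ and $\eta$ are positive, continuous, nonincreasing and log-convex. Since $\log\theta$ is convex and tends to $-\infty$, there is $\beta_0>0$ such that $\log\theta(t)+\beta_0t$ is nonincreasing on $[0,T]$. Let $\log\theta^n$ and $\log\eta^n$ be the $n$-th Bernstein polynomials of $\log\theta$ and $\log\eta$ on $[0,T]$. Bernstein approximation converges uniformly and preserves endpoint values, affine functions, monotonicity and convexity. Hence $(\theta^n,\eta^n)$ satisfies Assumption \ref{a3}, and $m^n\geq\beta_0e^{-rT}\theta(T)$.

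Let $C^n$ be optimal for these data. By Theorem \ref{system}, its support is an interval $[t_0^n,t_1^n]$, possibly $\{0\}$. All $Y^n$ take values in $I$, so all $P^n$ lie between two positive constants. By \eqref{rate}, there is $\varepsilon>0$, independent of $n$, such that
\[
dC^n\geq\varepsilon\,dt\quad\text{on }[t_0^n,t_1^n].
\]
Inside this interval $P^n$ is nondecreasing, which means $A(Y^n)(Y^n)'\leq r-\rho$. Outside it, $Y^n$ is nonincreasing. So there is a constant $\Lambda$, independent of $n$, such that $Y^n_t-\Lambda t$ is nonincreasing on $[0,T]$.

The utility functionals converge uniformly on the compact set $\mathcal A(w)$. By uniqueness of the maximizer, $C^n\to C$ weakly. Along a subsequence, $t_0^n\to t_0$ and $t_1^n\to t_1$. Then $dC$ is carried by $[t_0,t_1]$, and $dC\geq\varepsilon\,dt$ there. Thus $\supp dC=[t_0,t_1]$, and $t_1<T$ by \eqref{foc}.

It remains to prove absolute continuity on $(0,T]$. We have $Y^n\to Y$ outside a countable set, and $Y$ is right-continuous and continuous at $T$. Hence $Y_t-\Lambda t$ is nonincreasing on $[0,T]$. The functions $\theta$ and $\eta$ are convex and continuous, hence absolutely continuous, and \eqref{YC} still holds. Its last term equals $\int_0^t\int_{[0,s]}\theta'(s-v)dC_v\,ds$, which is absolutely continuous in $t$. So on $(0,T]$ the nonnegative measure $dC$ is dominated by an absolutely continuous measure. This proves \eqref{spell}.
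\end{proof}

\begin{proof}[Proof of Theorem \ref{main} (2)]
\textbf{Step 1: the history.} There are $s'<s''<s'''$, with $s''=\lambda s'+(1-\lambda)s'''$, such that $\theta(s'')>\theta(s')^\lambda\theta(s''')^{1-\lambda}$. In particular $\theta(s'')>0$ and $\theta(s''')<\theta(s')$. We can choose $\beta>0$ such that $e^{\beta s}\theta(s)$ is larger at $s''$ than at $s'$ and $s'''$. If $\theta(s''')>0$, take the $\beta$ that makes the two outer values equal. Otherwise take $\beta$ large.

Fix a level $\ell$ strictly between the larger outer value and the middle value. Let $(s_0,s_0+T)$ be the component of $\{s:e^{\beta s}\theta(s)>\ell\}$ containing $s''$. Let $\nu$ be the unit mass at $s_0$. Then $\eta_t=\theta(s_0+t)>0$ on $[0,T]$, and $G(t):=\beta t+\log(\eta_t/\eta_0)$ satisfies
\[
G(0)=G(T)=0,\qquad G>0\ \text{ on }(0,T).
\]
Choose $\tau\in(0,T/4)$ with $k(\tau)>0$. Since $r>0$, we have $k(\tau)>k(T/2-\tau)$. Choose $\varepsilon_0\in(0,\beta)$ with $\varepsilon_0T<\min_{[\tau,T-\tau]}G$.

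\textbf{Step 2: the preferences.} For $\gamma>1$ and $|\varepsilon|\leq\varepsilon_0$, put $\alpha=1/\gamma$ and $\delta=r+\gamma(\beta+\varepsilon)$. For the plan $C=0$,
\[
P_t=\eta_0^{-\gamma}\exp\big(-\gamma(G(t)+\varepsilon t)\big).
\]
Let $\pi_0$ and $\pi_1$ be the shares of $[0,\tau]$ and $[T-\tau,T]$ in $\int_0^TP_tdt$. As $\gamma\to\infty$:
\begin{itemize}
\item $\pi_0+\pi_1\to1$ uniformly in $\varepsilon$, since $G(t)+\varepsilon t$ is uniformly positive on $[\tau,T-\tau]$ and uniformly small near $0$;
\item $\pi_0\to1$ for $\varepsilon=\varepsilon_0$, since $0$ is then the only minimizer of $G(t)+\varepsilon t$;
\item $\pi_1\to1$ for $\varepsilon=-\varepsilon_0$, since $T$ is then the only minimizer.
\end{itemize}
The function $\widehat\Phi=\Phi/\int_0^TP_tdt$ satisfies
\begin{align*}
\max_{[0,T]}\widehat\Phi&\geq k(\tau)\max(\pi_0,\pi_1),&
\widehat\Phi_{T/2}&\leq k(T/2-\tau)\pi_1+1-\pi_0-\pi_1,\\
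\max_{[T/2,T]}\widehat\Phi&\leq1-\pi_0,&
\max_{[0,T/2]}\widehat\Phi&\leq k(T/2-\tau)\pi_1+1-\pi_1.
\end{align*}
The first bound comes from evaluating at $0$ and $T-\tau$. We may therefore fix $\gamma$ so large that
\begin{equation}\label{strict}
\begin{cases}
\Phi_{T/2}<\max\Phi&\text{for all }|\varepsilon|\leq\varepsilon_0,\\
\max_{[T/2,T]}\Phi<\max\Phi&\text{for }\varepsilon=\varepsilon_0,\\
\max_{[0,T/2]}\Phi<\max\Phi&\text{for }\varepsilon=-\varepsilon_0.
\end{cases}
\end{equation}

\textbf{Step 3: the wealth.} On $\mathcal A(w)$ we have $0\leq Y-\eta\leq e^{rT}w$. By uniform continuity, we can fix $w>0$ so small that \eqref{strict} holds for every plan in $\mathcal A(w)$. Let $C^\varepsilon$ be the unique optimal plan. By \eqref{foc}, $T/2\notin\supp dC^\varepsilon$ for all $\varepsilon$. The early expenditure
\[
w_-(\varepsilon)=\int_{[0,T/2)}e^{-rt}dC^\varepsilon_t
\]
equals $w$ at $\varepsilon_0$ and $0$ at $-\varepsilon_0$.

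Utility is jointly continuous in $(\varepsilon,C)$, so its unique maximizer is weakly continuous in $\varepsilon$. Since $T/2$ is never an atom, $w_-$ is continuous. Hence $w_-(\varepsilon)=w/2$ for some $\varepsilon$. This plan consumes on both sides of $T/2$, and its support does not contain $T/2$. It therefore has a pause.
\end{proof}

\subsection{General aggregators}

For completely monotone kernels, Assumption \ref{a2} can be replaced by a local condition. For $f\in C^3$, define
\[
\mathcal T=\partial_t-f\partial_u,\qquad \gamma=-\frac{y\,\partial_y^2f}{\partial_yf},\qquad \rho=-\partial_uf-\mathcal T\log\partial_yf.
\]
Here $\gamma$ is the inverse elasticity of substitution and $\rho$ is the rate of time preference. For exponential memory with rate $\beta$, pauses are excluded in \cite{LRY} by the condition $\mathfrak Lf=(r-\rho+\beta\gamma)\partial_yf>0$. We use instead
\[
\mathfrak K_\beta f:=\mathcal T\rho-2\beta\,\mathcal T\gamma+\beta^2y\,\partial_y\gamma.
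\]

\begin{theorem}\label{general}
Let $\theta(t)=\int e^{-\beta t}\omega(d\beta)$, where $\omega$ is a probability measure on $(0,\infty)$ that has a finite second moment and is not a point mass. Let $\eta$ be given by \eqref{Y}, let $f\in C^3$, and let $\mathcal I\subset[0,T]$ be an interval. Suppose that $\mathfrak K_\beta f\geq0$ on $\mathcal I\times I\times\mathbb R$ for all $0\leq\beta\leq-\theta'(0)$. Then no optimal plan has a pause contained in $\mathcal I$. If $\mathcal I=[0,T]$, every optimal plan is supported on an interval and has a continuous rate there, apart from a possible gulp at time $0$.
\end{theorem}

\begin{proof}
Suppose that $(a,b)\subset\mathcal I$ is a pause. On $[a,b]$, the function $Y$ is a mixture of exponentials whose mixing measure is equivalent to $\omega$. So $\xi=\log Y$ satisfies $\xi''>0$. As $Y$ is also a mixture of shifts of $\theta$, we have $0\leq-\xi'\leq-\theta'(0)$. Direct differentiation gives $(\log P)'=r-\rho-\gamma\xi'$. Moreover,
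\[
\partial_y\rho=-\partial_{uy}f+\partial_yf\,\partial_u\log\partial_yf-\mathcal T\partial_y\log\partial_yf=\frac{\mathcal T\gamma}{y}.
\]
With $\beta=-\xi'$, it follows that $(\log P)''=-\mathfrak K_\beta f-\gamma\xi''<0$ on $(a,b)$.

Next, $R$ is completely monotone. Indeed, the Laplace transform $\hat k(z)=\int(z+r+\beta)^{-1}\omega(d\beta)$ is a Stieltjes function. If $F\neq0$ is a Stieltjes function, then so is $1/(zF(z))$; see Theorems 6.2 and 7.3 of \cite{SSV}. Equation \eqref{R}, considered on $[0,\infty)$, gives $1+\hat R(z)=1/(z\hat k(z))$, and the claim follows. In particular $R$ is positive and log-convex, and $-R'$ is log-convex or zero.

Put $M=\max\Phi$ and $V=M-\Phi\geq0$. By \eqref{foc} and Lemma \ref{regular}, $V_a=V_b=V'_b=0$. For $t\in[a,b]$ define
\[
H_t:=\int_b^TR(s-t)V'_sds=MR(T-t)+\int_b^T(-R')(s-t)V_sds.
\]
The second expression shows that $H$ is positive and log-convex. By \eqref{inverse},
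\[
P_t-H_t=V'_t+\int_t^bR(s-t)V'_sds.
\]
Thus $P_b=H_b$. Inverting this Volterra equation and using $V_b=0$ gives
\begin{equation}\label{V}
V_t=\int_t^bk(s-t)(H_s-P_s)ds,\qquad t\in[a,b].
\end{equation}

The function $\log(P/H)$ is strictly concave on $[a,b]$ and vanishes at $b$. If it were positive at some $t<b$, it would be positive on $[t,b)$, and \eqref{V} would give $V_t<0$. Hence $P\leq H$, and by strict concavity $P<H$ on $(a,b)$. Now \eqref{V} gives $V_a>0$, a contradiction. The last assertion follows from Lemma \ref{regular}.
\end{proof}

\begin{remark}
Theorem \ref{general} needs neither concavity in $u$ nor nonincreasing absolute risk aversion. Its condition holds whenever $\mathcal T\rho\geq0$, $\partial_y\gamma\geq0$ and $(\mathcal T\gamma)^2\leq y\,\partial_y\gamma\,\mathcal T\rho$. We do not know whether its conclusion for $\mathcal I=[0,T]$ extends to all smooth log-convex kernels.
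\end{remark}

\subsection{Explicit solutions in the Epstein-Zin case}

Consider \eqref{EZ}, with $\eta$ given by \eqref{Y} and
\[
\theta(t)=\sum_{j=1}^n\omega_je^{-\beta_jt},\qquad \omega_j>0,\quad\sum_{j=1}^n\omega_j=1,\quad 0<\beta_1<\dots<\beta_n.
\]
The function $\lambda\mapsto\sum_j\omega_j/(\beta_j-\lambda)$ has exactly one zero $\lambda_i$ in each interval $(\beta_i,\beta_{i+1})$, and no others. Put $\lambda_0=-r$. Partial fractions in $1+\hat R(z)=1/(z\hat k(z))$ show that the renewal density is
\begin{equation}\label{Rr}
R_r(t)=\Big(\sum_{j=1}^n\frac{\omega_j}{r+\beta_j}\Big)^{-1}+\sum_{i=1}^{n-1}\frac{e^{-(r+\lambda_i)t}}{(r+\lambda_i)\sum_j\omega_j(\beta_j-\lambda_i)^{-2}}.
\end{equation}
We write $R_0$ for this expression with $r=0$.

Given $K_0,\dots,K_{n-1}>0$ and $0\leq t_0<t_1<T$, define for $t\in[t_0,t_1]$
\begin{equation}\label{formula}
Y_t=\Big(\sum_{i=0}^{n-1}K_ie^{(\delta+\lambda_i)t}\Big)^{-\alpha},\qquad
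C_t=Y_t-\eta_t+\int_{t_0}^tR_0(t-s)(Y_s-\eta_s)ds.
\end{equation}
Let $C$ be zero before $t_0$ and constant after $t_1$. The second formula is the solution of \eqref{YC} for $C$. Hence $Y$ agrees on $[t_0,t_1]$ with \eqref{Y}, which we use to extend it to $[0,T]$.

\begin{theorem}\label{explicit}
Suppose that case (A) of Theorem \ref{system} does not hold. Then there is exactly one choice of $(K_0,\dots,K_{n-1},t_0,t_1)$ for which $C$ is a plan and
\begin{gather}
\int_{t_1}^Te^{-\beta_j(s-t_1)}e^{-\delta s}Y_s^{-1/\alpha}ds=\sum_{i=0}^{n-1}\frac{K_ie^{\lambda_it_1}}{\beta_j-\lambda_i},\qquad j=1,\dots,n,\label{E1}\\
t_0(Y_{t_0}-\eta_{t_0})=0,\qquad\int_{[0,T]}e^{-rt}dC_t=w.\label{E2}
\end{gather}
This plan is optimal.
\end{theorem}

\begin{proof}
Take any plan of the form \eqref{formula}. On $[t_0,t_1]$ we have $e^{-rt}P_t=\sum_iK_ie^{\lambda_it}$. Let $E_j$ be the left side of \eqref{E1} minus its right side. Integration gives, for $t\in[t_0,t_1]$,
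\[
\Phi_t=\sum_{i=0}^{n-1}K_ie^{(r+\lambda_i)t}\sum_{j=1}^n\frac{\omega_j}{\beta_j-\lambda_i}+\sum_{j=1}^n\omega_jE_je^{-\beta_jt_1}e^{(r+\beta_j)t}.
\]
In the first sum, the terms with $i\geq1$ vanish and the term with $i=0$ is constant. By linear independence of exponentials, $\Phi$ is constant on $[t_0,t_1]$ if and only if \eqref{E1} holds. The first equation in \eqref{E2} says that there is no atom in $(0,T]$. So for such plans, \eqref{E1} and \eqref{E2} are equivalent to the conditions in case (B) of Theorem \ref{system}. This gives optimality and uniqueness, since $Y$ determines the $K_i$.

For existence, take the triple from case (B). Insert \eqref{Rr} into \eqref{Pspell} with $b=t_0$. Since $\Phi'<0$ on $(t_1,T]$, we obtain $P_t=\sum_iK_ie^{(r+\lambda_i)t}$ on $[t_0,t_1]$ with all $K_i>0$. Thus the optimal plan has the form \eqref{formula}.
\end{proof}

\begin{remark}
For $n=1$, satisfaction grows at the constant rate $\alpha(r-\delta)$ during the spell, and \eqref{E1} becomes
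\[
\int_0^{T-t_1}e^{-(\delta+\beta_1(1-1/\alpha))s}ds=\frac1{r+\beta_1}.
\]
This recovers the stopping date $\bar\tau$ of \cite{LRY}. For $n\geq2$, the growth rate is $-\alpha(\delta+\bar\lambda_t)$, where $\bar\lambda_t$ is the mean of the $\lambda_i$ with weights $K_ie^{\lambda_it}$. It is strictly below $\alpha(r-\delta)$ and strictly decreasing. An observer who assumed exponential memory would thus infer impatience that rises with age, although $\delta$ is constant.
\end{remark}

\appendix
\section{Appendix}

The first lemma is known \cite{K,B}. We give a proof for completeness.

\begin{lemma}\label{kaluza}
Let $k\in C^2[0,T]$ be positive and log-convex with $k(0)=1$, and let $m=-k'$. Then the solution $R$ of \eqref{R} is nonincreasing.
\end{lemma}

\begin{proof}
The function $h=m/k$ is nonincreasing. Equation \eqref{R} integrates to $\int_0^tk(s)R(t-s)ds=1-k(t)$. Differentiating this, with $q=-R'$ and $R(0)=h(0)$, gives
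\[
\int_0^t\frac{k(t-s)}{k(t)}q(s)ds=h(0)-h(t).
\]
A second differentiation gives
\[
q(t)=-k(t)h'(t)+\int_0^tk(t-s)\big(h(t-s)-h(t)\big)q(s)ds.
\]
This Volterra equation has a nonnegative free term and a nonnegative kernel, so $q\geq0$.
\end{proof}

The second lemma is the only place where nonincreasing absolute risk aversion is used.

\begin{lemma}\label{transfer}
Let $r\geq0$, and let $L\in C^1(0,\infty)$ be increasing and concave. Let $p>0$, $\bar Y>0$ and $X\geq0$ be continuous and piecewise $C^1$ on $[t,\sigma]$, with $X_t=0$, and put $Y=\bar Y+X$. Suppose that $\bar Y$ is nonincreasing, $e^{rs}p_s$ is nondecreasing, and
\[
N_s:=\int_t^sp_v(X'_v-rX_v)dv\geq0,\qquad s\in[t,\sigma].
\]
Then
\[
\int_t^sp_v\,\frac{d}{dv}\big(L(Y_v)-L(\bar Y_v)\big)dv\geq0,\qquad s\in[t,\sigma].
\]
\end{lemma}

\begin{proof}
Put $A=L'$, $\zeta=r+p'/p\geq0$ and $Z=Y-N/p$. Then $Z\leq Y$, $Z_t=\bar Y_t$, and
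\[
Z'=\bar Y'+r(Z-\bar Y)+\zeta(Y-Z).
\]
Hence $(Z-\bar Y)'\geq r(Z-\bar Y)$, and so $\bar Y\leq Z\leq Y$. Let $E=L(Y)-L(Z)$. Then $E_t=0$, and $0\leq E\leq A(Z)(Y-Z)$ by concavity. We compute
\begin{align*}
\big(L(Y)-L(\bar Y)\big)'-\frac{(pE)'}{p}
&=A(Z)Z'-A(\bar Y)\bar Y'-(\zeta-r)E\\
&=\big(A(Z)-A(\bar Y)\big)\bar Y'+rA(Z)(Z-\bar Y)+rE+\zeta\big(A(Z)(Y-Z)-E\big).
\end{align*}
The first term is a product of two nonpositive factors, and the other three are nonnegative. Multiplying by $p$ and integrating shows that the integral in the statement is at least $p_sE_s\geq0$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AS} A. Alfonsi and A. Schied, Capacitary measures for completely monotone kernels via singular control, SIAM J. Control Optim. 51 (2013), 1758--1780.
\bibitem{A64} K. J. Arrow, Optimal capital policy, the cost of capital, and myopic decision rules, Ann. Inst. Statist. Math. 16 (1964), 21--30.
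\bibitem{A71} K. J. Arrow, Essays in the Theory of Risk-Bearing, Markham, 1971.
\bibitem{BR00} P. Bank and F. Riedel, Non-time additive utility optimization -- the case of certainty, J. Math. Econom. 33 (2000), 271--290.
\bibitem{BR01} P. Bank and F. Riedel, Optimal consumption choice with intertemporal substitution, Ann. Appl. Probab. 11 (2001), 750--788.
\bibitem{B} M. Brown, Bounds, inequalities, and monotonicity properties for some specialized renewal processes, Ann. Probab. 8 (1980), 227--240.
\bibitem{DE} D. Duffie and L. G. Epstein, Stochastic differential utility, Econometrica 60 (1992), 353--394.
\bibitem{E87} L. G. Epstein, The global stability of efficient intertemporal allocations, Econometrica 55 (1987), 329--355.
\bibitem{GSS} J. Gatheral, A. Schied and A. Slynko, Transient linear price impact and Fredholm integral equations, Math. Finance 22 (2012), 445--474.
\bibitem{HHK} A. Hindy, C.-F. Huang and D. Kreps, On intertemporal preferences in continuous time: the case of certainty, J. Math. Econom. 21 (1992), 401--440.
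\bibitem{I} I. A. Ibragimov, On the composition of unimodal distributions, Theory Probab. Appl. 1 (1956), 255--260.
\bibitem{K} T. Kaluza, \"Uber die Koeffizienten reziproker Potenzreihen, Math. Z. 28 (1928), 161--170.
\bibitem{LR} H. Li and F. Riedel, Optimal consumption for recursive preferences with local substitution under risk, arXiv:2409.07799.
\bibitem{LRY} H. Li, F. Riedel and S. Yang, Optimal consumption for recursive preferences with local substitution -- the case of certainty, arXiv:2211.07801.
\bibitem{ST} E. B. Saff and V. Totik, Logarithmic Potentials with External Fields, Springer, 1997.
\bibitem{SS} A. Schied and E. Strehle, On the minimizers of energy forms with completely monotone kernel, arXiv:1706.04844.
\bibitem{SSV} R. L. Schilling, R. Song and Z. Vondra\v cek, Bernstein Functions: Theory and Applications, 2nd ed., De Gruyter, 2012.
\end{thebibliography}

\end{document}
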